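\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand\E{\mathbb{E}}
\newcommand\PR{\mathbb{P}}
\newcommand\QQ{\mathbb{Q}}
\newcommand\cF{\mathcal{F}}
\newcommand\cG{\mathcal{G}}
\newcommand\cH{\mathcal{H}}
\newcommand\cR{\mathcal{R}}
\newcommand\cA{\mathcal{A}}
\newcommand\cE{\mathcal{E}}
\newcommand\tO{\tilde{\mathcal O}}
\newcommand\IND{\mathbf{1}}
\DeclareMathOperator\TR{Tr}
\DeclareMathOperator\KL{KL}

\begin{document}

\title{Optimal Bayesian regret of Thompson sampling\\ for unknown linear systems with drifting parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gagrani et al.~\cite{gagrani} showed that Thompson sampling controls an unknown linear system with $n$ states and $m$ inputs with Bayesian regret $\tO((n+m)\sqrt{nT})$. They assume constant parameters, Gaussian noise, a truncated Gaussian prior, and that the optimal gain of each candidate model stabilizes every other candidate. We remove all four assumptions, using episodes of fixed length. The parameters may drift, even in response to the state and the input, with increments of conditional mean at most $\epsilon$ and conditional second moment at most $q$. For small $q$, the regret is at most a dimension-free multiple of
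$m\sqrt{nT}+(m^2n\epsilon)^{2/5}T+(m^2nq)^{1/3}T$,
plus a constant. There are no logarithmic factors, and no policy can improve any of the three terms. The algorithm uses no stabilizing controller, injected noise, or restarts.
\end{abstract}

\section{Introduction}

Finite-time guarantees for controlling an unknown linear system with quadratic cost are known for optimistic algorithms~\cite{abbasi}, certainty equivalence~\cite{simchowitz,jedra}, and Thompson sampling~\cite{gagrani,ouyang,kargin,kim}. For a time-invariant system, the optimal frequentist regret is of order $m\sqrt{nT}$ up to logarithms. It is attained in~\cite{simchowitz} using a known stabilizing gain and injected noise. For Thompson sampling, Kargin et al.~\cite{kargin} prove a high-probability bound of $\tO(\sqrt T)$. Kim et al.~\cite{kim} prove a Bayesian bound of $\mathcal O(\sqrt T)$ for strongly log-concave noise. Both algorithms add noise to the input.

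Less is known when the parameters change. Ouyang et al.~\cite{ouyangtv} restart Thompson sampling and obtain Bayesian regret $\tO(T^{(2+\alpha)/3})$ for $T^\alpha$ expected jumps, assuming that all candidate gains stabilize all candidate models. Luo et al.~\cite{luo} assume a known sequence of stabilizing gains. They obtain frequentist regret $\tO(n^2m^2V^{2/5}T^{3/5})$ for total variation $V$, show that the exponents of $V$ and $T$ are optimal, and leave the dependence on the dimensions open. Bartos et al.~\cite{bartos} establish stability of a certainty equivalent controller for time-varying parameters.

Our starting point is the main theorem of~\cite{gagrani}, a Bayesian regret bound of $\tO(\sigma_w^2(n+m)\sqrt{nT})$ for a variant of the algorithm of~\cite{ouyang}. We weaken its hypotheses and strengthen its conclusion. Our bound holds for slowly drifting parameters, for noise that need not have a density, and on any compact set of stabilizable models. It has the optimal order jointly in the horizon, the two dimensions, and the two measures of drift. The setting of~\cite{gagrani} is a special case with zero drift.

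\section{Model and problem formulation}

The state $x_t\in\mathbb R^n$ and the input $u_t\in\mathbb R^m$ satisfy $x_1=0$ and
\[
x_{t+1}=A_tx_t+B_tu_t+w_t=\theta_t^\top z_t+w_t ,
\]
where $\theta_t^\top=[A_t,B_t]$, $z_t=[x_t;u_t]\in\mathbb R^d$, and $d=n+m$. The noise is i.i.d.\ with mean zero and covariance $\sigma_w^2I$. The cost at time $t$ is $x_t^\top Qx_t+u_t^\top Ru_t$, with $Q,R\succ0$. We write $\|\cdot\|$ for the Euclidean and operator norms, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product.

For a stabilizable model $\theta^\top=[A,B]$, let $S_\theta$ be the positive definite solution of
\[
S=Q+A^\top SA-A^\top SB(R+B^\top SB)^{-1}B^\top SA .
\]
Its optimal average cost is $J(\theta)=\sigma_w^2\TR S_\theta$. Define
\[
H_\theta=R+B^\top S_\theta B,\quad G_\theta=-H_\theta^{-1}B^\top S_\theta A,\quad K_\theta=[I;G_\theta],\quad L_\theta=\theta^\top K_\theta .
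\]
Thus $G_\theta$ is the optimal gain and $L_\theta$ is the optimal closed loop. The Riccati equation gives
\begin{equation}\label{eq:ric}
S_\theta=Q+A^\top S_\theta L_\theta=Q+G_\theta^\top RG_\theta+L_\theta^\top S_\theta L_\theta,\qquad RG_\theta+B^\top S_\theta L_\theta=0 .
\end{equation}

The parameters $\theta_t$ are unobserved and lie in a set $\Omega$. A \emph{prior} specifies the law of $\theta_1$ and, for each $t$, the conditional law of $\theta_{t+1}$ given $(\theta_{1:t},x_{1:t},u_{1:t})$. Once $u_t$ is chosen, $\theta_{t+1}$ and $w_t$ are drawn independently. The parameters may therefore react to how the system is operated, as with wear or heating. The controller knows the prior and the noise law. As in~\cite{ouyangtv}, the Bayesian regret of a policy $\pi$ is
\[
\cR(T;\pi)=\E^\pi\sum_{t=1}^T\bigl[x_t^\top Qx_t+u_t^\top Ru_t-J(\theta_t)\bigr].
\]
For constant parameters this is the regret of~\cite{gagrani}.

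\section{Thompson sampling based learning algorithm}

\subsection{Thompson sampling with fixed episodes algorithm}

Let $\cH_t$ be generated by $(x_{1:t-1},u_{1:t-1})$ and the samples drawn before time $t$. Let $\mu_t$ be the conditional law of $\theta_t$ given $\cH_t$. Note that $\mu_t$ does not use $x_t$. For an episode length $\tau$, put $t_k=(k-1)\tau+1$. Thompson sampling with fixed episodes (\texttt{TSFE}) repeats two steps for $k=1,2,\dots$:
\begin{enumerate}
\item At time $t_k$, draw $\bar\theta_k\sim\mu_{t_k}$ using fresh randomness.
\item Apply $u_t=G_{\bar\theta_k}x_t$ for $t_k\le t<t_{k+1}$.
\end{enumerate}
This keeps the minimum episode length introduced in~\cite{gagrani} and discards both of the dynamic stopping rules used there.

\subsection{Technical assumptions and the choice of episode length}

\begin{assumption}\label{ass:model}
For some $M\ge2$, the following hold.
\begin{enumerate}
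\item $\Omega$ is a compact set of stabilizable models on which $\|\theta\|\le M$ and $\|S_\theta\|\le M$. The eigenvalues of $Q$ and $R$ lie in $[1/M,M]$.
\item $\E(e^\top w_t)^4\le M\sigma_w^4$ for all unit vectors $e$, and $\E\|w_t\|^{44}<\infty$.
\end{enumerate}
\end{assumption}

Every compact set of stabilizable models satisfies part 1 for some $M$. Nothing is assumed about $A_\theta+B_\theta G_\phi$ for $\phi\ne\theta$. The moment order $44$ has not been optimized.

\begin{assumption}\label{ass:drift}
For every $t$ and every value of $(\theta_{1:t},x_{1:t},u_{1:t})$,
\[
\bigl\|\E[\theta_{t+1}-\theta_t\mid\theta_{1:t},x_{1:t},u_{1:t}]\bigr\|_F\le\epsilon,\qquad
\E\bigl[\|\theta_{t+1}-\theta_t\|_F^2\mid\theta_{1:t},x_{1:t},u_{1:t}\bigr]\le q .
\]
\end{assumption}

By Jensen's inequality we may, and do, take $\epsilon\le\sqrt q$. The episode length is $\tau=\lceil2M^2\log(2M)\rceil$. It does not depend on $T$, $\epsilon$, or $q$.

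\begin{lemma}\label{lem:tau}
For $\theta\in\Omega$ we have $\|G_\theta\|\le M$ and $\|L_\theta^s\|\le M(1-M^{-2})^{s/2}$. In particular, $\|L_\theta^\tau\|\le1/2$.
\end{lemma}
\begin{proof}
By~\eqref{eq:ric}, $G_\theta^\top RG_\theta\preceq S_\theta$ and $L_\theta^\top S_\theta L_\theta\preceq S_\theta-Q\preceq(1-M^{-2})S_\theta$. Now use $M^{-1}I\preceq S_\theta\preceq MI$.
\end{proof}

\subsection{Regret bounds}

Throughout, $C$ and $c$ are positive constants that depend only on $M$. The constants $C'$, $q_0$, $p_0$, $\nu_0$, and $r_0$ may also depend on $\Omega$, $Q$, $R$, and the law of $w_t/\sigma_w$, and hence on $n$ and $m$. No constant depends on the prior, $T$, $\epsilon$, $q$, or $\sigma_w$. The values of $C$, $c$, and $C'$ may change from line to line. Define
\begin{equation}\label{eq:r}
r=m\sqrt{n/T}+(m^2n\epsilon)^{2/5}+(m^2nq)^{1/3}.
\end{equation}

\begin{theorem}\label{thm:main}
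Under Assumption~\ref{ass:model}, there is $q_0>0$ such that, for every prior satisfying Assumption~\ref{ass:drift} with $q\le q_0$ and every $T\ge1$,
\[
\cR(T;\texttt{TSFE})\le C\sigma_w^2\Bigl(m\sqrt{nT}+(m^2n\epsilon)^{2/5}T+(m^2nq)^{1/3}T\Bigr)+C'\sigma_w^2 .
\]
\end{theorem}

\begin{corollary}
Under Assumption~\ref{ass:model}, if the parameters are constant, then $\cR(T;\texttt{TSFE})\le\sigma_w^2(Cm\sqrt{nT}+C')$ for every prior on $\Omega$.
\end{corollary}

The corollary applies under the hypotheses of~\cite[Theorem 1]{gagrani}. It replaces $n+m$ by $m$ and removes the logarithms. The next result shows that all three terms in Theorem~\ref{thm:main} are needed.

\begin{theorem}\label{thm:lower}
Let $Q=I$, $R=I$, let the noise be Gaussian, and let $\Omega=\{\theta:\|\theta-\theta_*\|\le1/100\}$, where $\theta_*^\top=[\frac12I,0]$. Assumption~\ref{ass:model} then holds with $M=3$. There are an absolute constant $c>0$ and $r_0=r_0(n,m)>0$ with the following property. If $\epsilon^2\le q\le\epsilon+1/T$ and $r\le r_0$, then some prior satisfying Assumption~\ref{ass:drift} has $\cR(T;\pi)\ge c\sigma_w^2rT$ for every policy $\pi$.
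\end{theorem}

The restriction on $q$ is natural. Since $\Omega$ is bounded, expanding $\E\|\theta_{T+1}-\theta_1\|_F^2$ shows that the time average of $\E\|\theta_{t+1}-\theta_t\|_F^2$ is always at most $C'(\epsilon+1/T)$.

For rare jumps, the same algorithm attains a better exponent than Theorem~\ref{thm:main} gives.

\begin{theorem}\label{thm:jump}
Under Assumption~\ref{ass:model}, there is $p_0>0$ such that the following holds. If $\PR(\theta_{t+1}\ne\theta_t\mid\theta_{1:t},x_{1:t},u_{1:t})\le p$ for all $t$, where $1/T\le p\le p_0$, then $\cR(T;\texttt{TSFE})\le C'\sigma_w^2T\sqrt{p\log(1/p)}$.
\end{theorem}

\begin{remark}
If $\|\theta_{t+1}-\theta_t\|_F\le V/T$, the drift terms in Theorem~\ref{thm:main} are of order $(m^2n)^{2/5}V^{2/5}T^{3/5}$. This answers the question of~\cite{luo} on dimension dependence for Bayesian regret and bounded speed. With $p=T^{\alpha-1}$, Theorem~\ref{thm:jump} gives the exponent $(1+\alpha)/2$. This improves on the exponent $(2+\alpha)/3$ of~\cite{ouyangtv} and equals the one obtained in~\cite{luo} with known stabilizing gains. Unlike ours, those two algorithms do not need the law of the changes, and they allow the changes to be concentrated in time.
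\end{remark}

Theorems~\ref{thm:main} and~\ref{thm:jump} are proved in Section~\ref{sec:analysis}, and Theorem~\ref{thm:lower} in Appendix~\ref{app:lower}.

\section{Regret analysis}\label{sec:analysis}

By rescaling states and inputs, we take $\sigma_w=1$. Let $a_t=u_t-G_{\theta_t}x_t$ and $\bar x_{t+1}=\theta_t^\top z_t$. Completing the square shows that the cost at time $t$ equals
$a_t^\top H_{\theta_t}a_t+x_t^\top S_{\theta_t}x_t-\bar x_{t+1}^\top S_{\theta_t}\bar x_{t+1}$.
Hence every policy with finite expected cost satisfies
\begin{equation}\label{eq:decomp}
\cR(T;\pi)=\cR_0+\cR_1+\cR_2,
\end{equation}
where
\[
\cR_0=\sum_{t=1}^T\E\,a_t^\top H_{\theta_t}a_t,\quad
\cR_1=\sum_{t=1}^{T-1}\E\,x_{t+1}^\top(S_{\theta_{t+1}}-S_{\theta_t})x_{t+1},\quad
\cR_2=-\E\,x_{T+1}^\top S_{\theta_T}x_{T+1}.
\]

We treat two cases together.
\begin{itemize}
\item In the \emph{drift case} (Theorem~\ref{thm:main}), $r$ is given by~\eqref{eq:r}, $\Lambda=r^{3/2}\log(1/r)$, and $\nu=\sqrt q$.
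\item In the \emph{jump case} (Theorem~\ref{thm:jump}), $r=\sqrt p$, $\Lambda=r^2\log(1/r)$, and $\nu=2M\sqrt n\,p$.
\end{itemize}
In both cases $\nu$ bounds the conditional mean of $\|\theta_{t+1}-\theta_t\|_F$. For $r\le1/3$ we have
\begin{equation}\label{eq:scales}
Tr^2\ge1,\qquad r^2\le\Lambda\le r^{3/2}\log(1/r),\qquad\nu\log(1/r)\le C'\Lambda .
\end{equation}

\begin{lemma}\label{lem:regret}
Let $r\le1/3$ and $\nu\le\nu_0$, with $\nu_0$ from Lemma~\ref{lem:moment}. Under \texttt{TSFE}:
\begin{enumerate}
\item In the drift case, $\cR_0\le CrT+C'r^{5/4}T$.
\item In the jump case, $\cR_0\le C'T\sqrt\Lambda$.
\item In both cases, $\cR_1+\cR_2\le C'r^{3/2}T$.
\end{enumerate}
\end{lemma}

Theorem~\ref{thm:jump} follows at once. For Theorem~\ref{thm:main}, choose $r_0\le1/3$ so that the terms containing $C'$ sum to at most $rT$ when $r\le r_0$. Then choose $q_0\le\nu_0^2$ so that the last two terms of~\eqref{eq:r} sum to at most $r_0/2$. If $r\le r_0$, Lemma~\ref{lem:regret} gives the theorem. Otherwise $T\le4m^2n/r_0^2$, and Lemma~\ref{lem:moment} bounds the regret by $C'$.

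\subsection{Preliminary results}

For the analysis, we let the algorithm draw a whole path from the posterior of $\theta_{1:t_k}$ and take $\bar\theta_k$ to be its last entry. These paths are included in $\cH_t$ for $t>t_k$. This changes neither the controls nor the posteriors. Write
\[
\E_t=\E[\,\cdot\mid\cH_t],\quad\cG_t=\cH_t\vee\sigma(\theta_{1:t}),\quad\cF_t=\cH_{t+1}\vee\sigma(\theta_{1:t}),\quad\zeta_t=1+\|z_t\|^2 .
\]
For $t=t_k$ with $k\ge2$, the variables $\bar\theta_k$, $w_{t-1}$, and $w_t$ are independent given $\cG_t$. The first has law $\mu_t$ and the others have the noise law. Let $k_T=\lceil T/\tau\rceil$.

\begin{lemma}\label{lem:moment}
There is $\nu_0>0$ such that $\nu\le\nu_0$ implies $\sup_t\E\zeta_t^{22}\le C'$.
\end{lemma}
The proof is in Appendix~\ref{app:moment}. From now on $\nu\le\nu_0$ and $r\le1/3$. Put $b=r^{-1/10}$. Splitting on the event $\{\zeta_t\le b\}$ shows that any random variable $0\le Y\le C'$ satisfies
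\begin{equation}\label{eq:trunc}
\E[\zeta_t^iY]\le b^i\,\E Y+C'r^2,\qquad i=1,2 .
\end{equation}

Our potential is the posterior variance of the optimal trajectory. Let $Z_\theta=(K_\theta L_\theta^s)_{s\ge0}$, viewed in the Hilbert space of sequences with $\|Z\|^2=\sum_s\|Z_s\|_F^2$. Define
\begin{align*}
v_t&=\E_t\|Z_{\theta_t}-\E_tZ_{\theta_t}\|^2,&
D_t&=\E_t\|\E_{t+\tau}Z_{\theta_t}-\E_tZ_{\theta_t}\|^2,\\
f_t&=\E_t\|\bar x_t-\E_t\bar x_t\|^2,&
g_t&=\int\E_t\|(\theta_t-\E_t\theta_t)^\top K_\phi\|_F^2\,\mu_t(d\phi),
\end{align*}
and $V_k=\E v_{t_k}$. Here $D_t$ is the variance removed by one episode of data, while $f_t$ and $g_t$ are prediction errors. The quantities $v_t$, $g_t$, and $f_t/\zeta_{t-1}$ are at most $C'$. We write $\mathsf H$ for entropy and $\mathsf I$ for mutual information.

\begin{lemma}\label{lem:pred}
There are finitely valued random variables $\theta_t^\circ\in\Omega$, each a function of $\theta_{1:t}$, such that $\iota_t=\mathsf I(\theta^\circ_{1:t};\cH_{t+1}\mid\cH_t)$ satisfies
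\[
\sum_{t\le\tau k_T}\iota_t\le C'T\Lambda\qquad\text{and}\qquad\sup_t\E\|\theta_t-\theta_t^\circ\|_F^2\le C'\Lambda .
\]
Moreover, $\sum_{k=2}^{k_T}\E[(f_{t_k}+g_{t_k})/\zeta_{t_k-1}]\le C'T\Lambda$.
\end{lemma}
The proof is in Appendix~\ref{app:pred}.

\begin{lemma}\label{lem:diss}
For $t=t_k$ with $k\ge2$, we have $v_t\le C'\sqrt{g_t}$. For every $\omega>0$, we also have
\[
v_t\le\omega D_t+Cm\sqrt{(n+\|z_{t-1}\|^2)/\omega}+C'\zeta_{t-1}(f_t+g_t).
\]
\end{lemma}
The proof is in Appendix~\ref{app:diss}.

\begin{lemma}\label{lem:reduce}
We have
\[
\sum_{t\le T}\E\|a_t\|^2\le C\sum_{k\le k_T}V_k+C'r^{5/4}T,\qquad
\sum_{t\le T}\bigl(\E\|z_t\|^2-Cn\bigr)_+\le C'r^{5/4}T .
\]
\end{lemma}
The proof is in Appendix~\ref{app:reduce}.

\subsection{Proof of Lemma~\ref{lem:regret}}

\subsubsection{Proof of bound on $\cR_0$ in the drift case}

By Lemma~\ref{lem:reduce}, it suffices to bound $\sum_{k\le k_T}V_k$. Let $t=t_k$ and put
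\[
X=Z_{\theta_t}-\E_tZ_{\theta_t},\qquad U=\E_{t+\tau}X,\qquad\Delta=Z_{\theta_{t+\tau}}-Z_{\theta_t}.
\]
Lemma~\ref{lem:aux} in Appendix~\ref{app:aux} gives $\|\E[\Delta\mid\cG_t]\|\le\bar\epsilon:=C\epsilon+C'q$ and $\E\|\Delta\|^2\le Cq$. Since the conditional mean minimizes squared error,
\begin{align*}
V_{k+1}\le\E\|X-U+\Delta\|^2&=V_k-\E D_t+2\E\langle X,\Delta\rangle-2\E\langle U,\Delta\rangle+\E\|\Delta\|^2\\
&\le V_k-\tfrac12\E D_t+2\bar\epsilon\sqrt{V_k}+Cq .
\end{align*}
The last step uses that $X$ is $\cG_t$-measurable and that $\E\|U\|^2=\E D_t$.

Let $\ell=m^2n/r^2\in[1,T]$ and $\omega_k=\min(k,\ell)/8$. By~\eqref{eq:r}, $\ell^2\epsilon^2\le r$ and $\ell q\le r$. Summation by parts gives $\sum_k\omega_k(V_k-V_{k+1})\le\frac18\sum_kV_k$. Also, $4\omega_k\bar\epsilon\sqrt{V_k}\le\frac14V_k+\frac14\ell^2\bar\epsilon^2$. Therefore
\begin{equation}\label{eq:s1}
\sum_{k\le k_T}\omega_k\E D_{t_k}\le\frac12\sum_{k\le k_T}V_k+CrT+C'r^2T .
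\end{equation}
With $e_k=(\E\|z_{t_k-1}\|^2-Cn)_+$, Jensen's inequality and Lemma~\ref{lem:reduce} give
\begin{equation}\label{eq:s2}
m\sum_{k=2}^{k_T}\E\sqrt{\frac{n+\|z_{t_k-1}\|^2}{\omega_k}}
\le m\sum_{k=2}^{k_T}\Bigl(C\sqrt{\frac n{\omega_k}}+e_k+\frac1{\omega_k}\Bigr)\le CrT+C'r^{5/4}T .
\end{equation}
Here we used $\sum_k\omega_k^{-1/2}\le CT/\sqrt\ell$ and $\sum_k\omega_k^{-1}\le C'Tr^2\log(1/r)$. Finally, \eqref{eq:trunc} and Lemma~\ref{lem:pred} give
\begin{equation}\label{eq:s3}
\sum_{k=2}^{k_T}\E[\zeta_{t_k-1}(f_{t_k}+g_{t_k})]\le C'b^2\Lambda T\le C'r^{5/4}T .
\end{equation}
Apply Lemma~\ref{lem:diss} with $\omega=\omega_k$, sum over $k\ge2$, and use $V_1\le C'\le C'Tr^2$. By \eqref{eq:s1}--\eqref{eq:s3},
\[
\sum_{k\le k_T}V_k\le\frac12\sum_{k\le k_T}V_k+CrT+C'r^{5/4}T .
\]
This proves part 1.

\subsubsection{Proof of bound on $\cR_0$ in the jump case}

For $k\ge2$, Lemmas~\ref{lem:moment} and~\ref{lem:diss} and the Cauchy--Schwarz inequality give $V_k\le C'(\E[g_{t_k}/\zeta_{t_k-1}])^{1/2}$. Lemma~\ref{lem:pred} then yields $\sum_kV_k\le C'T\sqrt\Lambda$. Part 2 follows from Lemma~\ref{lem:reduce}.

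\subsubsection{Proof of bound on $\cR_1+\cR_2$}

Given $\cF_t$, the variables $x_{t+1}$ and $\theta_{t+1}$ are independent. The map $\theta\mapsto S_\theta$ is Lipschitz by Lemma~\ref{lem:aux}. Thus, for any policy,
\begin{equation}\label{eq:R1}
|\cR_1|\le C\nu\sum_{t\le T}\E\|x_t\|^2 .
\end{equation}
Part 3 follows from Lemma~\ref{lem:moment}, \eqref{eq:scales}, and $\cR_2\le0$. \qed

\section{Discussion and Conclusion}

We have extended the regret bound of~\cite{gagrani} to drifting parameters, general noise, and general priors without mutual stabilization, and have sharpened it to the optimal order.

The central step is Lemma~\ref{lem:diss}. Up to lower-order terms, one episode reduces a posterior variance $v$ by at least a multiple of $v^3/(m^2n)$. Drift adds at most a multiple of $\epsilon\sqrt v+q$. Balancing these effects gives the three terms of~\eqref{eq:r}. The randomness of the sampled gain acts as an instrumental variable for $B$, so no injected noise is needed.

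Several ingredients come from earlier work. Comparing regret with what is learned is the method of Russo and Van Roy~\cite{russo}, which is used with general potentials and powers in~\cite{lattimore}. Lemma~\ref{lem:pred} uses quantization as in~\cite{dong} and the entropy of a changing target as in~\cite{min}. Lemma~\ref{lem:moment} combines the minimum episode length of~\cite{gagrani} with the observation of~\cite{abbasi} that the dimension limits how often a model fitting past data can predict badly. The lower bound uses the perturbation of~\cite{simchowitz} on successive blocks; see~\cite{luo} for an earlier lower bound under drift.

Our results have three limitations. They assume exact posterior sampling, which can be expensive. The benchmark is evaluated along the realized parameter path, so it does not reward steering the parameters. Finally, the constants $C'$ and $1/q_0$ from our proof grow rapidly with the dimension, and we have not determined their best values.

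\appendix

\section{An auxiliary result}\label{app:aux}

Let $\mathsf C=\operatorname{diag}(Q,R)$, acting on each entry of a sequence. Define
\[
N(\theta,\phi)=S_\theta L_\theta\sum_{s\ge0}L_\theta^s(L_\phi^s)^\top .
\]

\begin{lemma}\label{lem:aux}
For models in $\Omega$, the following hold.
\begin{enumerate}
\item $\langle\mathsf CZ_\theta,Z_\theta-Z_\phi\rangle=\langle N(\theta,\phi),(\theta-\phi)^\top K_\phi\rangle$.
\item $\|N\|\le C$. In Frobenius norm, $G_\theta$, $L_\theta$, and $S_\theta$ are $C$-Lipschitz functions of $Z_\theta$, and $N(\theta,\phi)$ is a $C$-Lipschitz function of $(Z_\theta,Z_\phi)$.
\item $\|Z_\theta-Z_\phi\|\le C\|\theta-\phi\|_F$.
\item Under Assumption~\ref{ass:drift}, $\|\E[Z_{\theta_{t+1}}-Z_{\theta_t}\mid\cF_t]\|\le C\epsilon+C'q$.
\end{enumerate}
\end{lemma}
\begin{proof}
1) By~\eqref{eq:ric}, $\mathsf CK_\theta=[S_\theta;0]-\theta S_\theta L_\theta$. Also, $\theta^\top K_\phi=L_\phi+(\theta-\phi)^\top K_\phi$. The $s$-th term of the left side is therefore
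\[
\langle S_\theta L_\theta^s,L_\theta^s-L_\phi^s\rangle-\langle S_\theta L_\theta^{s+1},L_\theta^{s+1}-L_\phi^{s+1}\rangle+\langle S_\theta L_\theta^{s+1},(\theta-\phi)^\top K_\phi L_\phi^s\rangle .
\]
The first two terms telescope to zero, and the third sums to the right side.

2) The matrices $G_\theta$ and $L_\theta^s$ are blocks of $Z_\theta$, and $S_\theta=\sum_s(K_\theta L_\theta^s)^\top\mathsf CK_\theta L_\theta^s$. In the series for $S$ and $N$, change one factor at a time. Bound the other factors in operator norm by Lemma~\ref{lem:tau}, and apply Cauchy--Schwarz in $s$.

3) Add part 1 to the same identity with $\theta$ and $\phi$ exchanged. By part 2,
\[
M^{-1}\|Z_\theta-Z_\phi\|^2\le\langle N(\theta,\phi)K_\phi^\top-N(\phi,\theta)K_\theta^\top,(\theta-\phi)^\top\rangle\le C\|Z_\theta-Z_\phi\|\,\|\theta-\phi\|_F .
\]

4) The stabilizable models form an open set. The derivative of the Riccati equation in $S$ is the invertible map $X\mapsto X-L_\theta^\top XL_\theta$, so $S_\theta$ is smooth by the implicit function theorem. The derivatives of $L_\theta^s$ decay geometrically in $s$, locally uniformly, so $Z_\theta$ is also smooth. Part 3, with $2M$ in place of $M$, holds on a compact neighborhood of $\Omega$. Hence the derivative satisfies $\|Z'_\theta\|\le C$ on $\Omega$. Taylor's theorem for nearby pairs and boundedness for the remaining pairs give
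$\|Z_\phi-Z_\theta-Z'_\theta(\phi-\theta)\|\le C'\|\phi-\theta\|_F^2$.
Now take conditional expectations.
\end{proof}

\section{Proof of Lemma~\ref{lem:moment}}\label{app:moment}

Consider the $h$ episodes covering $t_j\le s<t_{j+h}$, where $h$ is chosen below. Constants $C_h$ are like $C'$ but may depend on $h$. Write $|\cdot|_*$ for the $L^{44}$ norm. Put $x=x_{t_j}$ and $\theta=\theta_{t_j}$. With $s$ ranging over the window, let
\[
\bar w=\max_s\|w_s\|,\qquad U=\sum_s\|\theta_{s+1}-\theta_s\|_F,\qquad\Xi=2M\max_s\|z_s\|\le C_h(\|x\|+\bar w).
\]

\emph{The samples fit the recent data.} For $j\le k<j+h$, let
\[
e_k(\phi)=\max\{\|x_{s+1}-\phi^\top z_s\|:t_j\le s\le t_k-2\},
\]
with $\max\emptyset=0$. This function is $\cH_{t_k}$-measurable, so $e_k(\bar\theta_k)$ and $e_k(\theta_{t_k})$ have the same law. Both $e_k(\theta_{t_k})$ and $\|x_{s+1}-\theta^\top z_s\|$ are at most $\bar w+U\Xi$. Let $e$ be the largest of all the $e_k(\bar\theta_k)$ and $\|x_{s+1}-\theta^\top z_s\|$ in the window. Since $U\le C_h$ and $\E[U\mid\cF_{t_j}]\le h\tau\nu$,
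\begin{equation}\label{eq:res}
|e|_*\le C_h(1+\nu^{1/44}|x|_*).
\end{equation}

\emph{Few episodes predict badly.} Put $\beta=(2(d+1)!\,e\,\Xi^d)^{1/(d+1)}$. Call episode $k$ \emph{bad} if $\|(\theta-\bar\theta_k)^\top z_s\|>\beta$ for some time $s$ in it. We claim that at most $2d$ episodes are bad.

Otherwise there are bad episodes $k_0<\dots<k_d$, no two adjacent. Choose times $s_i$ in them and unit vectors $y_i$ with $y_i^\top(\theta-\bar\theta_{k_i})^\top z_{s_i}>\beta$. The $(d+1)\times(d+1)$ matrix with entries $y_i^\top(\theta-\bar\theta_{k_i})^\top z_{s_l}$ has rank at most $d$. Its entries are at most $\Xi$ in absolute value. Those with $l<i$ are at most $2e$ in absolute value, because $s_l\le t_{k_i}-2$. Every permutation other than the identity uses such an entry. The determinant therefore exceeds $\beta^{d+1}-2(d+1)!\,e\,\Xi^d=0$, a contradiction.

\emph{Contraction.} In an episode $k$ that is not bad, $\|x_{s+1}-L_{\bar\theta_k}x_s\|\le\beta+e$. Lemma~\ref{lem:tau} then gives $\|x_{t_{k+1}}\|\le\frac12\|x_{t_k}\|+C(\beta+e)$. In any episode, $\|x_{t_{k+1}}\|\le C_1(\|x_{t_k}\|+\bar w)$, where $C_1\ge1$ depends only on $M$. Thus
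\[
\|x_{t_{j+h}}\|\le(2C_1)^{2d}2^{-h}\|x\|+C_h(\beta+e+\bar w).
\]
Fix $h$ so that the first coefficient is at most $1/4$. Young's inequality gives $\beta\le\eta\Xi+C_{\eta,d}\,e$ for any $\eta>0$. For small enough $\eta$ we obtain $\|x_{t_{j+h}}\|\le\frac12\|x\|+C'(e+\bar w)$. By~\eqref{eq:res}, for small enough $\nu_0$,
\[
|x_{t_{j+h}}|_*\le\tfrac34|x_{t_j}|_*+C' .
\]
Iterate from $x_1=0$, and use the bound on $\Xi$ inside each window. \qed

\section{Proof of Lemma~\ref{lem:pred}}\label{app:pred}

Take an $r$-net of $\Omega$ in Frobenius norm with log-cardinality at most $C'\log(1/r)$. Let $[\theta]$ be a nearest net point.

In the drift case, divide time into blocks of length $\lceil r^{-3/2}\rceil$. Let $\theta_t^\circ=[\theta_s]$, where $s$ is the first time in the block of $t$. Splitting the increments into conditional means and martingale differences gives
\[
\E\|\theta_t-\theta_s\|_F^2\le2(t-s)^2\epsilon^2+2(t-s)q\le4r^{3/2},
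\]
because $\epsilon\le r^{5/2}$ and $q\le r^3$. There are at most $CTr^{3/2}$ blocks up to time $\tau k_T$.

In the jump case, let $\theta_t^\circ=[\theta_t]$. Fano's inequality gives $\mathsf H(\theta^\circ_{t+1}\mid\theta_t^\circ)\le C'p\log(1/p)$.

In both cases $\E\|\theta_t-\theta_t^\circ\|_F^2\le C'\Lambda$ and $\mathsf H(\theta^\circ_{1:\tau k_T})\le C'T\Lambda$. The bound on $\sum_t\iota_t$ follows by summing
\[
\mathsf H(\theta^\circ_{1:t}\mid\cH_{t+1})+\iota_t=\mathsf H(\theta^\circ_{1:t}\mid\cH_t)\le\mathsf H(\theta^\circ_{1:t-1}\mid\cH_t)+\mathsf H(\theta_t^\circ\mid\theta^\circ_{1:t-1}).
\]

For two laws $P_1,P_2$, Cauchy--Schwarz and $\int(\sqrt{dP_1}-\sqrt{dP_2})^2\le\KL(P_1\|P_2)$ give
\begin{equation}\label{eq:hell}
\Bigl\|\int y\,d(P_1-P_2)\Bigr\|^2\le2\KL(P_1\|P_2)\int\|y\|^2\,d(P_1+P_2).
\end{equation}
For $t\ge2$, let $\check x=\E[x_t\mid\cH_t,\theta^\circ_{1:t}]$. This is also the conditional mean of $\bar x_t$, because $w_{t-1}$ is independent of $\cG_t$. Hence
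\[
f_t=\E_t\|\bar x_t-\check x\|^2+\E_t\|\check x-\E_tx_t\|^2 .
\]
The first term is at most $\zeta_{t-1}\E_t\|\theta_{t-1}-\theta^\circ_{t-1}\|_F^2$. For the second, apply~\eqref{eq:hell} to the laws of $x_t$ given $(\cH_t,\theta^\circ_{1:t})$ and given $\cH_t$. Their second moments are at most $C'\zeta_{t-1}$, and their expected divergence is at most $\iota_t$. Thus
\begin{equation}\label{eq:f}
\E[f_t/\zeta_{t-1}]\le C'(\iota_t+\Lambda).
\end{equation}
Applying~\eqref{eq:hell} to the laws of $\theta_t^\circ$ given $\cH_{t+1}$ and given $\cH_t$ similarly yields $\E\|\E_{t+1}\theta_t-\E_t\theta_t\|_F^2\le C'(\iota_t+\Lambda)$.

Now let $t=t_k$ with $k\ge2$, and let $\Pi=(\theta_t-\E_t\theta_t)^\top K_{\bar\theta_k}$, so that $g_t=\E_t\|\Pi\|_F^2$. We have
\[
\Pi x_t=(\bar x_{t+1}-\E_{t+1}\bar x_{t+1})+(\E_{t+1}\theta_t-\E_t\theta_t)^\top z_t .
\]
Therefore $\E[\|\Pi x_t\|^2/\zeta_t]\le C'(\iota_t+\iota_{t+1}+\Lambda)$.

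Fix $\rho$ so large that $\{\|w_{t-1}\|\le\rho\}$ has probability at least $1/2$ and the covariance of $w_{t-1}$ given this event is at least $I/2$. On this event $\zeta_t\le C'\zeta_{t-1}$. Since $x_t=\bar x_t+w_{t-1}$ and $w_{t-1}$ is independent of $(\Pi,\bar x_t,\zeta_{t-1})$,
\[
\E[g_t/\zeta_{t-1}]\le C'\E[\|\Pi x_t\|^2/\zeta_t]\le C'(\iota_t+\iota_{t+1}+\Lambda).
\]
Sum this bound and~\eqref{eq:f} over $k$. \qed

\section{Proof of Lemma~\ref{lem:diss}}\label{app:diss}

All expectations here are conditional on $\cH_t$, and we drop the subscript $t$ from $v,D,f,g,\bar x$. The models $\theta=\theta_t$ and $\phi=\bar\theta_k$ are i.i.d. A tilde denotes subtraction of the mean. Put
\[
\hat G=\E G_\theta,\quad\hat K=[I;\hat G],\quad\Gamma=\E\tilde G_\theta\tilde G_\theta^\top,\quad\Gamma_\gamma=\Gamma+\gamma I\ \ (\gamma>0),\quad\tilde x=\bar x-\E\bar x .
\]
Since $\tilde\theta^\top K_\phi=\tilde\theta^\top\hat K+\tilde B_\theta\tilde G_\phi$, we have
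\begin{equation}\label{eq:g}
g=\E\|\tilde\theta^\top\hat K\|_F^2+\E\|\tilde B_\theta\Gamma^{1/2}\|_F^2 .
\end{equation}

\emph{Step 1: reduction to a covariance.} Take expectations in part 1 of Lemma~\ref{lem:aux}. The left side is at least $v/M$. On the right, write
\[
(\theta-\phi)^\top K_\phi=\tilde\theta^\top K_\phi-\tilde\phi^\top\hat K-\tilde B_\phi\tilde G_\phi .
\]
The first two terms have mean zero and second moment at most $g$. The variance of $N(\theta,\phi)$ is at most $Cv$, so these terms contribute at most $C\sqrt{vg}$. Exchanging $\theta$ and $\phi$ in the third term gives
\begin{equation}\label{eq:chi}
v\le Cg+C|\chi|,\qquad\chi=\E\langle\Psi,\tilde B_\theta\rangle=\E\langle\tilde\Psi,\tilde B_\theta\rangle,
\end{equation}
where $\Psi=\bar N\tilde G_\theta^\top$ and $\bar N=\int N(\psi,\theta)\,\mu_t(d\psi)$. We need three facts.
\begin{enumerate}
\item[(a)] $\E\|\tilde\Psi\Gamma_\gamma^{-1/2}\|_F^2\le C\TR(\Gamma\Gamma_\gamma^{-1})\le Cm$, because $\|\bar N\|\le C$.
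\item[(b)] $\Psi=\sum_s\E[S_\phi L_\phi^{s+1}]\,([-\hat G,I]K_\theta L_\theta^s)^\top$. This is an $\cH_t$-measurable linear map of norm at most $C$ applied to $Z_\theta$. Hence $\E\|\E_{t+\tau}\tilde\Psi\|_F^2\le CD$.
\item[(c)] $\E\|\bar N^\top\tilde B_\theta\|_F^2\le Cv$.
\end{enumerate}
To prove (c), put $Y_\phi=S_\phi L_\phi$. The form of $N$ and Jensen's inequality bound the left side by $C\E\|\tilde B_\theta^\top Y_\phi\|_F^2$. Given $\phi$, this is a multiple of the variance of $B_\theta^\top Y_\phi$, so it is at most $C\E\|B_\theta^\top Y_\phi+RG_\phi\|_F^2$. By~\eqref{eq:ric},
\[
B_\theta^\top Y_\phi+RG_\phi=B_\theta^\top(Y_\phi-Y_\theta)+R(G_\phi-G_\theta),
\]
and part 2 of Lemma~\ref{lem:aux} gives (c).

By (a), $|\chi|\le C(m\,\E\|\tilde B_\theta\Gamma_\gamma^{1/2}\|_F^2)^{1/2}$. Letting $\gamma\to0$ and using~\eqref{eq:g} gives $|\chi|\le C\sqrt{mg}$. Since $g\le C'$, the first claim follows. The second claim is trivial if $v=0$ or $f>1$, so assume $v>0$ and $f\le1$.

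\emph{Step 2: an instrumental variable.} The $n\times m$ matrix
\[
W=\bigl(x_{t+1}-(\E\theta)^\top z_t\bigr)\,(x_t-\E\bar x)^\top\tilde G_\phi^\top\Gamma_\gamma^{-1}
\]
is $\cH_{t+\tau}$-measurable, since $\tau\ge2$. Its first factor is $\tilde\theta^\top K_\phi(\bar x+w_{t-1})+w_t$, and $x_t-\E\bar x=\tilde x+w_{t-1}$. Averaging over the noise and then over $\phi$, with $\E\tilde G_\phi=0$, gives
\[
\E[W\mid\cG_t]=\tilde B_\theta\,\E\bigl[\tilde G_\phi(I+\bar x\tilde x^\top)\tilde G_\phi^\top\mid\cG_t\bigr]\Gamma_\gamma^{-1}.
\]
Thus $\E\langle\tilde\Psi,W\rangle=\chi-\beta_1+\beta_2$, where
\[
\beta_1=\E\langle\gamma\tilde G_\theta^\top\Gamma_\gamma^{-1},\bar N^\top\tilde B_\theta\rangle,\qquad
\beta_2=\E\langle\tilde\Psi\Gamma_\gamma^{-1/2},\tilde B_\theta\tilde G_\phi\bar x\tilde x^\top\tilde G_\phi^\top\Gamma_\gamma^{-1/2}\rangle .
\]
Fact (c) and $\TR(\Gamma\Gamma_\gamma^{-2})\le m/\gamma$ give $|\beta_1|\le C\sqrt{m\gamma v}$. Independence of $\phi$, the bound $\|\bar x\|\le M\|z_{t-1}\|$, and (a) give
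\[
|\beta_2|\le C\|z_{t-1}\|\;\E\bigl[\|\tilde\Psi\Gamma_\gamma^{-1/2}\|_F\|\tilde x\|\bigr]\;\E\bigl[\|\tilde G_\phi\|_F\|\Gamma_\gamma^{-1/2}\tilde G_\phi\|_F\bigr]\le Cm\sqrt{\zeta_{t-1}fv}.
\]

Put $\kappa=n+\|z_{t-1}\|^2$. Assumption~\ref{ass:model} implies $\E[\|w_{t-1}\|^2\|\Pi w_{t-1}\|^2]\le Mn\|\Pi\|_F^2$ for any fixed matrix $\Pi$. Hence
\[
\E\|W\|_F^2\le C\,\E\bigl[(\kappa+\|w_{t-1}\|^2)\,\|\Gamma_\gamma^{-1}\tilde G_\phi(\tilde x+w_{t-1})\|^2\bigr]\le C\kappa(1+f)\,m/\gamma .
\]
By (b) and the measurability of $W$, we get $|\E\langle\tilde\Psi,W\rangle|\le C\sqrt{D\kappa m/\gamma}$.

\emph{Step 3: choice of $\gamma$.} Substituting these bounds in~\eqref{eq:chi},
\[
v\le Cg+C\sqrt{m\gamma v}+Cm\sqrt{\zeta_{t-1}fv}+C\sqrt{D\kappa m/\gamma}.
\]
Take $\gamma=cv/m$ with $c$ small. Then $v\le C'\zeta_{t-1}(f+g)+Cm\sqrt{\kappa D/v}$. So either $v\le2C'\zeta_{t-1}(f+g)$, or $v^3\le Cm^2\kappa D$. In the latter case,
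\[
v\le(\omega D)^{1/3}\bigl(Cm\sqrt{\kappa/\omega}\bigr)^{2/3}\le\omega D+Cm\sqrt{\kappa/\omega}.
\]
This proves the second claim. \qed

\section{Proof of Lemma~\ref{lem:reduce}}\label{app:reduce}

The state is correlated with the error in the gain. To separate them, we compare a short window with one in which the posterior is frozen.

Let $h=\lceil2\log_2(1/r)\rceil$. By Lemma~\ref{lem:moment}, the first $h+1$ episodes contribute at most $C'h\le C'r^{5/4}T$ to either sum. Fix $t\le T$ in an episode $k\ge h+2$. Put $j=k-h$ and $\theta=\theta^\circ_{t_j}$, and let $\mu$ be the law of $\theta$ given $\cH_{t_j}$. For $j\le i\le k$, let $\phi_i$ be the value of $\theta^\circ_{t_j}$ computed from the path sampled in episode $i$. Then $(\bar\theta_i,\phi_i)$ has the same law as $(\theta_{t_i},\theta)$. By Lemma~\ref{lem:pred} and~\eqref{eq:scales},
\begin{equation}\label{eq:close}
\E\|\theta_s-\theta\|_F^2+\E\|\bar\theta_i-\phi_i\|_F^2\le C'(\Lambda+h\nu)\le C'\Lambda,\qquad t_j\le s\le t .
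\end{equation}

\emph{A surrogate trajectory.} Put $F_i=\theta^\top K_{\phi_i}$. Let $x'_{t_j}=x_{t_j}$ and $x'_{s+1}=F_ix'_s+w_s$ for $s$ in episode $i$. Let $\Phi_s$ be the transition matrix of this system from time $s$ to time $t$, and let $\Upsilon=\sum_{s=t_j}^t\|\Phi_s\|^2$. Then
\[
x_t-x'_t=\sum_{s=t_j}^{t-1}\Phi_{s+1}e_s,\qquad e_s=(\theta_s^\top K_{\bar\theta_i}-F_i)x_s .
\]
Hence $\|x_t-x_t'\|^2\le\Upsilon\sum_s\|e_s\|^2$. By \eqref{eq:trunc} and~\eqref{eq:close}, $\E\|e_s\|^2\le C'b\Lambda$.

\emph{A change of measure.} Let $\PR$ be the law of the following list: the variables generating $\cG_{t_j}$, then $x_{t_j}$, and then, for each $i=j,\dots,k$, the model $\phi_i$ followed by the noises of episode $i$. Let $\QQ$ agree with $\PR$ on $(\cG_{t_j},x_{t_j})$. Given these, under $\QQ$ all remaining variables are independent, each $\phi_i$ has law $\mu$, and each $w_s$ has the noise law.

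Apply the chain rule for divergence. The noises contribute zero. Under $\PR$, the law of $\phi_i$ given the earlier entries is the conditional average of the posterior of $\theta$ given $\cH_{t_i}$. By convexity, it contributes at most $\mathsf I(\theta;\cH_{t_i}\mid\cH_{t_j})\le\sum_{s=t_j}^{t_i-1}\iota_s$. So $\KL(\PR\|\QQ)\le h\sum_{s=t_j}^{t_k-1}\iota_s$.

Let $0\le Y\le y$ be a function of the list. The Donsker--Varadhan inequality $\E[Y/y]\le\KL(\PR\|\QQ)+\log\E_\QQ e^{Y/y}$, with $e^s\le1+2s$ on $[0,1]$, gives
\begin{equation}\label{eq:dv}
\E Y\le2\E_\QQ Y+y\,h\sum_{s=t_j}^{t_k-1}\iota_s .
\end{equation}

\emph{A stability event.} Define the $\cG_{t_j}$-measurable event
\[
\cE=\Bigl\{\int\|(\theta-\phi)^\top K_\phi\|^2\mu(d\phi)\le c\Bigr\}.
\]
Lemma~\ref{lem:tau} gives $\|(\theta^\top K_\phi)^\tau\|\le\frac12+C\|(\theta-\phi)^\top K_\phi\|$, and the last norm is at most $C$. We can thus fix $c$ so that
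\begin{equation}\label{eq:contract}
\int\|(\theta^\top K_\phi)^\tau\|^{40}\mu(d\phi)\le2^{-20}\quad\text{on }\cE .
\end{equation}
By Lemma~\ref{lem:aux} and the splitting in Step 1 of Appendix~\ref{app:diss}, the integral defining $\cE$ is at most $C$ times
\[
\|\theta_{t_j}-\theta\|_F^2+\E_{t_j}\|\theta_{t_j}-\theta\|_F^2+\int\|(\theta_{t_j}-\E_{t_j}\theta_{t_j})^\top K_\phi\|_F^2\,\mu_{t_j}(d\phi)+g_{t_j}+v_{t_j}.
\]
Apply Markov's inequality to the first four terms and to $v_{t_j}^2\le C'g_{t_j}$. This gives $\PR(\cE^c)\le C'(\Lambda+\E g_{t_j})$.

For $s$ in episode $i$, we have $\|\Phi_s\|^2\le C\prod_{i<l<k}\|F_l^\tau\|^2$. Under $\QQ$ and given $\cG_{t_j}$, these factors are independent of each other, of $\phi_k$, and of $x_{t_j}$. By~\eqref{eq:contract}, each has conditional $L^{20}$ norm at most $1/2$ on $\cE$. Minkowski's inequality gives $\E_\QQ[\IND_\cE\Upsilon^{20}]\le C$, so $\QQ(\cE,\Upsilon>b)\le Cr^2$.

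Let $\Pi$ be either $I$ or $G_{\phi_k}-G_\theta$. Under $\QQ$ the noise is independent of $x_{t_j}$ and of all the matrices. Therefore
\[
\E_\QQ[\IND_\cE\|\Pi x_t'\|^2]\le\E_\QQ\bigl[\IND_\cE\bigl(\|\Pi\|_F^2\Upsilon+C\|\Phi_{t_j}\|^2\|x_{t_j}\|^2\bigr)\bigr]\le C\E_\QQ\|\Pi\|_F^2+C'2^{-h}.
\]

\emph{Conclusion.} On $\{\zeta_t\le b\}$ we have $\|\Pi x_t\|^2\le Cb$, and hence
\[
\|\Pi x_t\|^2\le\IND_\cE\min\{Cb,2\|\Pi x_t'\|^2\}+Cb\,\IND_{\cE\cap\{\Upsilon>b\}}+Cb\,\IND_{\cE^c}+2b\sum_s\|e_s\|^2 .
\]
The event $\{\zeta_t>b\}$ contributes at most $C'r^2$ to the expectation. Applying~\eqref{eq:dv} to the first two terms yields
\[
\E\|\Pi x_t\|^2\le C\E_\QQ\|\Pi\|_F^2+C'b\Bigl(\E g_{t_j}+h\sum_{s=t_j}^{t_k-1}\iota_s+hb\Lambda\Bigr).
\]
By \eqref{eq:trunc} and Lemma~\ref{lem:pred}, the last term sums over $t$ to at most $C'b^2h^2\Lambda T\le C'r^{5/4}T$.

The choice $\Pi=I$ gives the second claim, because $\|z_t\|\le C\|x_t\|$. For $\Pi=G_{\phi_k}-G_\theta$, the two models are i.i.d.\ under $\QQ$ given $\cH_{t_j}$, so $\E_\QQ\|\Pi\|_F^2\le4V_j+C'\Lambda$. Moreover, $\E\|a_t-\Pi x_t\|^2\le C'b\Lambda$ by \eqref{eq:trunc} and~\eqref{eq:close}. Each $j$ is used for at most $\tau$ values of $t$, which gives the first claim. \qed

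\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Take $\sigma_w=1$. Comparison with the zero input gives $I\preceq S_\theta\preceq2I$ on $\Omega$. Hence $I\preceq H_\theta\preceq2I$, $\|G_\theta\|\le0.02$, and the singular values of $L_\theta$ lie in $[0.4,0.6]$. Our priors will not depend on the states or inputs. We may assume that the policy has finite expected cost. Put $\cA=\sum_{t\le T}\E\|a_t\|^2$.

\emph{Reduction to $\cA$.} Since $x_{t+1}=L_{\theta_t}x_t+B_ta_t+w_t$, we can write $x_t=x_t^w+x_t^a$ as the sum of the responses to $w$ and to $a$. Given the randomness of the prior, $x_t^w$ is centered with covariance at most $2I$. Young's convolution inequality gives $\sum_{t\le T+1}\E\|x_t^a\|^2\le\cA/1600$. In particular, $\cR_2\ge-8n-\cA/400$. By \eqref{eq:decomp} and~\eqref{eq:R1}, for small $r_0$,
\[
\cR(T;\pi)\ge\cA/2-C'r^{3/2}T .
\]
It suffices to show that $\cA\ge crT$.

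\emph{The prior.} Let $\ell=\lfloor m^2n/r^2\rfloor\le T$. Define $\delta>0$ by $\delta^2nm=\eta r$, where $\eta$ is a small absolute constant. Then $\delta^4n\ell\le\eta^2$. A \emph{test block} is a deterministic interval of length $\ell$ on which
\[
\theta_t^\top=\psi^\top+\lambda_t\delta\,\Sigma\,[-G_\psi,I].
\]
Here the base point $\psi\in\Omega$ is determined before the block, and $|\lambda_t|\le1$. The matrix $\Sigma$ is uniform on $\{\pm1\}^{n\times m}$, independent of the past and of the block's $\lambda_t$. We arrange that the sum of $\E\lambda_t^2$ over test blocks contained in $[1,T]$ is at least $cT$, with $c$ independent of $\eta$. There are three cases, according to which term of~\eqref{eq:r} is largest.
\begin{enumerate}
\item If it is the first, then $\ell\ge T/10$. Use one block with $\psi=\theta_*$ and $\lambda_t=1$, and keep the parameter constant forever.
\item If it is the second, use consecutive blocks with $\psi=\theta_*$ and $\lambda=\sin(\pi i/\ell)$ at the $i$-th step. The increments have Frobenius norm at most $\pi\sqrt{\eta r}/\ell\le\epsilon\le\sqrt q$.
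\item If it is the third, take $\psi$ to be the preceding parameter value, initially $\theta_*$. Let $\lambda$ be a symmetric random walk from $0$ with steps $\pm1/(2\sqrt\ell)$, stopped once $|\lambda|\ge1/2$. After $i\le\ell$ steps, its second moment is at least $i/(8\ell)$. If $\|\psi-\theta_*\|_F>1/200$, set $\lambda=0$ instead. The parameter is then a martingale in $\Omega$ with squared increments at most $\eta r/\ell\le q$.

Run $\lfloor\min\{T,10^{-5}/q\}/\ell\rfloor$ blocks. This number is positive because $\ell q\le r$. By Chebyshev's inequality, each block uses the walk with probability at least $1/2$. If $q\le2/T$, these blocks cover a constant fraction of $[1,T]$, and we then hold the parameter fixed. Otherwise $\epsilon\ge q/2$. We then return linearly to $\theta_*$ in $\lceil1/\epsilon\rceil\le2/q+1$ steps and repeat. Again the blocks cover a constant fraction of $[1,T]$.
\end{enumerate}
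In each case the two bounds of Assumption~\ref{ass:drift} hold given all the randomness used so far. By Jensen's inequality they also hold given $\theta_{1:t}$.

\emph{The gain in a test block.} For $\theta=\theta_t$ we have $\theta^\top K_\psi=L_\psi$. Completing the square gives
\[
S_\psi-S_\theta=L_\psi^\top(S_\psi-S_\theta)L_\psi+(G_\psi-G_\theta)^\top H_\theta(G_\psi-G_\theta),
\]
so $\|S_\psi-S_\theta\|\le C'\delta^2$ by Lemma~\ref{lem:aux}. Also, $H_\theta(G_\theta-G_\psi)=-(RG_\psi+B_\theta^\top S_\theta L_\psi)$. Together with~\eqref{eq:ric}, this yields
\begin{equation}\label{eq:expand}
\|G_\theta-G_\psi+\lambda_t\delta H_\psi^{-1}\Sigma^\top S_\psi L_\psi\|\le C'\delta^2 .
\end{equation}

\emph{Information in a test block.} With $\xi_t=u_t-G_\psi x_t$, the dynamics are
\[
x_{t+1}=\psi^\top z_t+\lambda_t\delta\Sigma\xi_t+w_t .
\]
Let $\mathcal K_t$ be generated by everything before the block, $\psi$, the block's $\lambda$, the policy's random seed, and $x_{1:t}$. Put $\hat\Sigma_t=\E[\Sigma\mid\mathcal K_t]$. The likelihood factors over rows, so the rows of $\Sigma$ are independent given $\mathcal K_t$. Pinsker's inequality, independence of the signs, and the chain rule for Gaussian observations give
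\[
\E\hat\Sigma_{t,ij}^2\le2\,\mathsf I(\Sigma_{ij};\mathcal K_t\mid\text{the other signs})\le\delta^2\sum_{s\in\text{block}}\E\xi_{s,j}^2 .
\]
Let $y=S_\psi L_\psi x_t$. The conditional variance of $\Sigma^\top y$ given $\mathcal K_t$ is $\sum_{i,j}y_i^2(1-\hat\Sigma_{t,ij}^2)$. For $t\ge2$, the noise $w_{t-1}$ ensures $\PR(|y_i|\ge0.2\mid\lambda_t)\ge1/2$. Moreover,
\[
\lambda_t^2y_i^2(1-\hat\Sigma_{t,ij}^2)\ge0.04\bigl(\lambda_t^2\IND\{|y_i|\ge0.2\}-\hat\Sigma_{t,ij}^2\bigr).
\]
Now $a_t=\xi_t-(G_{\theta_t}-G_\psi)x_t$, and $\xi_t$ is $\mathcal K_t$-measurable. By~\eqref{eq:expand}, for $t\ge2$,
\begin{equation}\label{eq:low}
\E\|a_t\|^2\ge c\,\delta^2nm\,\E\lambda_t^2-C\delta^4n\sum_{s\in\text{block}}\E\|\xi_s\|^2-C'\delta^4\E\|x_t\|^2 .
\end{equation}
Lemma~\ref{lem:aux} gives $\|G_{\theta_s}-G_\psi\|_F^2\le C\eta r$. Using $x_s=x_s^w+x_s^a$, the sum of $\E\|\xi_s\|^2$ over all test blocks is at most $C(\cA+\eta rT)$. Summing~\eqref{eq:low} over the test blocks gives
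\[
\cA\ge c\eta rT-C\eta^2(\cA+\eta rT)-C'r^2(T+\cA).
\]
Choosing first $\eta$ and then $r_0$ small enough yields $\cA\ge crT$ with an absolute constant $c$. \qed

\end{document}
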